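# A Short Proof of the Risk Bound for Low-Dimensional Covariate Shift Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate shift can be corrected by projecting the features onto a few directions that determine the label distribution, and reweighting the projected sample by kernel mean matching. Stojanov, Gong, Carbonell and Zhang stated a four-term bound on the target risk of this procedure. Their analysis passes through the error in the estimated weights. We give a direct proof whose only concentration tool is Hoeffding's lemma for real random variables. It needs no stability theory, Gram matrix eigenvalues, or smoothness of the loss. The published inequality needs a correction, since it fails under strong regularization. Under the same hypotheses, we keep its first three terms and replace the fourth by a second copy of the third plus the regularization bias. We show that the resulting coefficients of these two terms cannot be lowered. We also recover the published inequality, with its exact constants, when the projected dimension is at least two or the regularization parameter is below an explicit threshold.

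## 1 Introduction

A learner receives $n$ labeled points $(x_i,y_i)$ from a source distribution $P^{tr}$ and $m$ unlabeled points $x'_j$ from a target distribution $P^{te}$, all drawn independently. Under covariate shift, the two distributions share the conditional law of $Y$ given $X$. Weighting source losses by the density ratio of the features then gives an unbiased estimate of the target risk [1]. Kernel mean matching (KMM) [2, 3] chooses weights from the data by bringing the two sample means close together in a feature space.

Density ratios can grow exponentially with the number of features. Stojanov et al. [4] therefore run KMM on a $d$-dimensional projection $W^TX$. Their main result, Theorem 2 of [4], bounds the target risk in terms of $d$.

Their analysis treats two errors separately. The sampling error under the true weights is handled by a deviation bound of Gretton et al. [3]. The error from estimating the weights is handled in the framework of Cortes et al. [5]. That framework requires a stability theorem for regularized learning and a Euclidean bound on the weight error. Making the dimension explicit also requires a bound on the smallest eigenvalue of a product-kernel Gram matrix. (This account rests on the main text of [4]; we have not consulted its supplement.)

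The second error need not be estimated at all. The hypotheses make the expected loss a linear function of the features that KMM matches. It is therefore enough that the KMM objective be small, however far its minimizer lies from the true weights.

**Related Work** The split of a reweighted risk into label noise and a mismatch of feature means comes from [2, 3]. Comparing the KMM objective with its value at the true weights appears in [5], where those weights are taken to be feasible. The closest argument to ours is that of Yu and Szepesvári [6], who combine this comparison with conditioning on the covariates. We borrow both steps. They estimate the mean of one fixed function and omit the normalization constraint of KMM. Zaytsev et al. [7] extend their analysis to dependent samples, also without that constraint. Jiao et al. [8] study low-dimensional weighting with neural representations and logistic ratio estimates. We know of no other proof of the bound in [4].

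Our concentration lemma uses the hyperbolic cosine potential of Pinelis [9]. Its reduction to a real variable is in the spirit of Kallenberg and Sztencel [10]. With deterministic norm bounds, it gives the inequality used as (10) in [6]. We allow random norm bounds, so that the same lemma also pays for the normalization constraint.

## 2 Motivation

We first recall the statement in question. Its symbols are defined in Sections 3 and 4. For $\delta\in(0,1)$ put

$$t=\sqrt{2\log(6/\delta)},\qquad s=\sqrt{T^{2d}/n+1/m}.$$

Theorem 2 of [4] asserts that, with probability at least $1-\delta$, the learned predictor $\hat h$ satisfies

$$|R^{te}(\hat h)-R^{te}(h^*)|\le E_1+E_2+E_3+E_4, \tag{1}$$

where

$$E_1=|R^{te}(h_W^*)-R^{te}(h^*)|,\qquad E_2=(2+t)\,CU^d\,\frac{Q^{d/2}}{n},\qquad E_3=(1+t)\,CU^d s,$$

$$E_4=\frac{\sigma^2\kappa^2}{\lambda}\left(\frac{\xi T^d}{\sqrt n}+\frac{\kappa^{1/2}}{\tilde\lambda^{d/2}}(1+t)s\right).$$

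The right side decreases as the regularization parameter $\lambda$ grows. A toy example shows that this cannot be correct for all $\lambda$.

Let $X$ be uniform on $[-1,1]$ in both domains, let $Y\equiv1$, and take $d=1$ and $W=1$. Run ridge regression over the constant functions $\theta\in[0,1]$, with kernel $1+e^{-(x-x')^2}$. The hypotheses hold with $T=C=1$, $Q=n$ and $U^2=\kappa=\sigma=2$. With $\xi=0$, all KMM weights equal one.

The learner returns $\hat\theta=1/(1+\lambda\|1\|^2)$, so its excess risk tends to $1$ as $\lambda\to\infty$. On the other side, $E_1=0$, and we may fix $n,m$ so large that $E_2+E_3<1/2$. The Gram matrix is almost surely nonsingular, so $E_4\to0$. Thus (1) fails with probability tending to one.

We therefore ask what form of (1) holds under all of its hypotheses, and how little is needed to prove it.

## 3 Reweighting after Projection

### 3.1 The Representation

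Assume $P_X^{te}\ll P_X^{tr}$. For a representation $Z=\pi(X)$, let $\beta=dP_Z^{te}/dP_Z^{tr}$. The following fact, an analogue of propensity score adjustment [11], justifies reweighting with $\beta$.

**Theorem 1 [4]:** *If $X\perp\!\!\!\perp Y\mid Z$, then $\mathbb E^{te}[l(Z,Y)]=\mathbb E^{tr}[\beta(Z)\,l(Z,Y)]$ for every $P^{te}$-integrable loss $l$.*

From now on $Z=W^TX\in\mathbb R^d$, and we write $z_i=W^Tx_i$ and $z'_j=W^Tx'_j$. The matrix $W$ is treated as given; the error of estimating it is not part of the bound.

### 3.2 The Weights and the Learner

Let $k$ be a kernel on $\mathbb R^d$ with feature map $\Phi$. For $w\in\mathbb R^n$ define

$$\Delta(w)=\frac1n\sum_{i=1}^n w_i\Phi(z_i)-\frac1m\sum_{j=1}^m\Phi(z'_j).$$

Given an upper bound $B$ on $\beta$ and any tolerance $\xi\ge0$, KMM computes from the covariates

$$\hat\beta\in\arg\min\Big\{\|\Delta(w)\|\;:\;w\in[0,B]^n,\ \Big|\frac1n\sum_i w_i-1\Big|\le\xi\Big\}. \tag{2}$$

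For a predictor $h$ in a class $\mathcal G$, the weighted source risk and the target risk are

$$\hat R(h)=\frac1n\sum_i\hat\beta_i\,l(h(z_i),y_i),\qquad R^{te}(h)=\frac1m\sum_j\mathbb E\big[l(h(z'_j),Y)\mid X=x'_j\big].$$

Let $h_W^*$ minimize $R^{te}$ over $\mathcal G$. Let $h^*$ minimize the corresponding risk over a class of predictors on the original features.

The main text of [4] calls $\lambda$ a regularization parameter without displaying the learner. We use the learner of [5], to which the term $E_4$ belongs:

$$\hat h\in\arg\min_{h\in\mathcal G}\ \hat R(h)+\lambda\|h\|^2. \tag{3}$$

Here $\|h\|$ is the norm of the reproducing kernel Hilbert space. We allow $\lambda=0$, which covers regularization by restricting $\mathcal G$. Hilbert spaces are separable, and minimizers are assumed to exist and to be chosen measurably.

## 4 Theoretical Analysis

These are the hypotheses of [4] in our notation.

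**A1** The kernel $k$ is a product of $d$ one-dimensional kernels whose feature maps have norm at most $U$, and $k(z,z)\le\kappa$. We write $\tilde\lambda$ for the smallest eigenvalue among their $d$ Gram matrices.

**A2** For each $h\in\mathcal G$ there are vectors $\Lambda_h,\Theta_h$ of norm at most $C$ such that, with $z=W^Tx$,

$$l(h(z),y)=\langle\Lambda_h,\Psi(z,y)\rangle,\qquad \mathbb E[l(h(z),Y)\mid X=x]=\langle\Theta_h,\Phi(z)\rangle.$$

The product-kernel feature maps $\Psi$ and $\Phi$ share the norm bound $\rho=U^d$. The loss is differentiable and $\sigma$-admissible, that is, $\sigma$-Lipschitz in the predicted value.

**A3** The coordinates of $Z$ are independent in each domain. Their density ratios $\beta^{(r)}$, for $r=1,\dots,d$, satisfy $\beta^{(r)}\le T$ and $\sum_{i=1}^n\beta^{(r)}(z_{ir})^2\le Q$ almost surely. The bound $B$ in (2) is at most $T^d$.

Let $b=\operatorname{ess\,sup}\beta$. Since $\beta$ has source mean one, $1\le b\le B$.

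**Theorem 2:** *Assume **A2**, and let $\lambda,\xi\ge0$. With probability at least $1-\delta$,*

$$\sup_{h\in\mathcal G}|\hat R(h)-R^{te}(h)|\ \le\ \varepsilon:=C\rho\sqrt{2\Big(\frac{B^2+b^2}{n}+\frac1m\Big)\log\frac8\delta}. \tag{4}$$

*If **A3** also holds, then on the same event*

$$|R^{te}(\hat h)-R^{te}(h^*)|\ \le\ E_1+2\varepsilon+\lambda\|h_W^*\|^2\ \le\ E_1+E_2+2E_3+\lambda\|h_W^*\|^2. \tag{5}$$

All proofs are in the Appendix. For Theorem 2, we write $\hat R-R^{te}$ as two inner products, bound the KMM objective at one feasible point, and apply the following lemma.

**Lemma 1:** *Let $(v_i,c_i)$ be finitely many independent pairs, where $v_i$ lies in a Hilbert space and $\|v_i\|\le c_i\le a_i$ for constants $a_i$. Put $S=\sum_i(v_i-\mathbb Ev_i)$ and $M=\sum_i(c_i-\mathbb Ec_i)$. For every real $\eta$,*

$$\mathbb E\big[e^{\eta M}\cosh(\eta\|S\|)\big]\le\exp\Big(\frac{\eta^2}2\sum_ia_i^2\Big).$$

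The proof of (4) uses only the two linear representations in **A2** and their norm bounds. The dimension enters afterwards, through $\rho=U^d$ and $b\le B\le T^d$. These give $\varepsilon\le\sqrt2E_3$, so the first inequality in (5) controls the sampling error without any assumption involving $Q$.

The published form follows from Theorem 2 whenever $E_3+\lambda\|h_W^*\|^2\le E_4$, where $E_4=\infty$ if $\lambda\tilde\lambda=0$. The next statement gives conditions that involve no eigenvalues.

**Corollary 1:** *Assume **A1**–**A3**. Inequality (1), with its exact constants, holds with probability at least $1-\delta$ in each of the following cases.*

*(i) For some constant $L$ we have $\|h_W^*\|\le L$ and*

$$\lambda\le\min\left\{\frac{\sigma^2\kappa^2}{2CU^d},\ \frac{\sigma\kappa}{L}\sqrt{\frac{(1+t)s}{2}}\right\}.$$

*(ii) The dimension satisfies $d\ge2$, and $\lambda$ is arbitrary.*

Since $s\ge n^{-1/2}$, case (i) eventually includes every schedule $\lambda=o(n^{-1/4})$ when the other constants are fixed. Case (ii) holds because $E_2$ alone is then at least as large as any possible excess risk within $\mathcal G$. By contrast, $\varepsilon$ is of order $n^{-1/2}+m^{-1/2}$ in every fixed dimension.

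## 5 Evaluation of the Constants

Inequality (5) differs from (1) by deleting $E_4$, adding the regularization bias, and doubling $E_3$. Both additions are forced, even if $E_4$ is retained with an arbitrary coefficient.

**Proposition 1:** *Let $a,c_2,c_3,c_4\ge0$ be absolute constants. Suppose that for every instance of **A1**–**A3**, every $\lambda>0$ and every $\delta\in(0,1)$,*

$$|R^{te}(\hat h)-R^{te}(h^*)|\le E_1+c_2E_2+c_3E_3+c_4E_4+a\lambda\|h_W^*\|^2$$

*holds with probability at least $1-\delta$. Then $a\ge1$ and $c_3\ge2$.*

Theorem 2 attains $a=1$ and $c_3=2$ together, with the published value $c_2=1$ and with $c_4=0$.

The examples behind Proposition 1 use a loss that takes both signs and a kernel of small amplitude, as the hypotheses permit. We do not claim that $c_3=2$ remains necessary for nonnegative losses or normalized kernels.

## 6 Conclusion and Discussions

The risk of low-dimensional covariate shift correction can be bounded through the value of the KMM objective, without showing that the estimated weights approach the true ones. This removes the stability and eigenvalue arguments from the proof, and the term they produce from the bound.

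We have not proved (1) verbatim in all cases, because it is false for $d=1$ and large $\lambda$. Theorem 2 is a corrected form valid throughout the original hypotheses, and Corollary 1 gives ranges where the original form stands. Allowing $W$ to be fitted on the same sample would require a further argument.

## References

[1] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

[2] J. Huang, A. J. Smola, A. Gretton, K. M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems*, pages 601–608, 2006.

[3] A. Gretton, A. J. Smola, J. Huang, M. Schmittfull, K. M. Borgwardt, and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2009.

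[4] P. Stojanov, M. Gong, J. G. Carbonell, and K. Zhang. Low-dimensional density ratio estimation for covariate shift correction. In *AISTATS*, PMLR 89:3449–3458, 2019.

[5] C. Cortes, M. Mohri, M. Riley, and A. Rostamizadeh. Sample selection bias correction theory. In *Algorithmic Learning Theory*, pages 38–53, 2008.

[6] Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. In *ICML*, 2012.

[7] A. Zaytsev, D. Koldasbayeva, and E. Serov. Reliable risk estimation with kernel mean matching under dependent sampling. arXiv:2610.18292, 2026.

[8] Y. Jiao, L. Kang, Y. Xiang, J. Z. Yang, and F. Zhou. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.

[9] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[10] O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88:215–247, 1991.

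[11] P. R. Rosenbaum and D. B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70:41–55, 1983.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

## Appendix

Sections A.2 and A.3 contain the whole proof of the main theorem.

### A.1 Proof of Theorem 1

By conditional independence, $\mathbb E[l(Z,Y)\mid X]=g(Z)$ for some function $g$. The same $g$ serves in both domains, by covariate shift and $P_X^{te}\ll P_X^{tr}$. Hence

$$\mathbb E^{te}[l(Z,Y)]=\mathbb E^{te}[g(Z)]=\mathbb E^{tr}[\beta(Z)g(Z)]=\mathbb E^{tr}[\beta(Z)\,l(Z,Y)].\qquad\blacksquare$$

### A.2 Proof of Lemma 1

We use Hoeffding's lemma [12]: a real random variable $F$ confined to an interval of length $2a$ satisfies $\mathbb Ee^{\eta F}\le e^{\eta\mathbb EF+\eta^2a^2/2}$ for all real $\eta$.

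Integrating out the pairs one at a time, it suffices to show, for a single pair and a fixed vector $u$, that

$$\mathbb E\big[e^{\eta(c-\mathbb Ec)}\cosh(\eta\|u+v-\mathbb Ev\|)\big]\le e^{\eta^2a^2/2}\cosh(\eta\|u\|). \tag{6}$$

Write $u-\mathbb Ev=p\omega$ with $p\ge0$ and $\|\omega\|=1$. Since $|\langle\omega,v\rangle|\le c$, we can introduce a random sign $\zeta$ with $\mathbb E[\zeta c\mid v,c]=\langle\omega,v\rangle$. The real variable $A=p+\zeta c$ then has mean $\langle\omega,u\rangle$, and

$$\|u+v-\mathbb Ev\|^2\le p^2+2p\langle\omega,v\rangle+c^2=\mathbb E[A^2\mid v,c].$$

The function $x\mapsto\cosh(\eta\sqrt x)$ has nonnegative Taylor coefficients, so it is nondecreasing and convex on $[0,\infty)$. By conditional Jensen, the left side of (6) is at most

$$\mathbb E\big[e^{\eta(c-\mathbb Ec)}\cosh(\eta A)\big]=\frac12\sum_{\pm}\mathbb E\,e^{\eta(c\pm A-\mathbb Ec)}.$$

Each variable $c\pm A=\pm p+(1\pm\zeta)c$ lies in an interval of length $2a$. Hoeffding's lemma bounds the last expression by $e^{\eta^2a^2/2}\cosh(\eta\langle\omega,u\rangle)$, which gives (6). $\blacksquare$

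### A.3 Proof of Theorem 2

**Step 1: two inner products.** Let

$$N=\frac1n\sum_i\hat\beta_i\big(\Psi(z_i,y_i)-\mathbb E[\Psi(z_i,y_i)\mid x_i]\big).$$

By **A2**, for every $h\in\mathcal G$,

$$|\hat R(h)-R^{te}(h)|=\big|\langle\Lambda_h,N\rangle+\langle\Theta_h,\Delta(\hat\beta)\rangle\big|\le C\big(\|N\|+\|\Delta(\hat\beta)\|\big). \tag{7}$$

**Step 2: a feasible point.** Write $\beta$ also for the vector $(\beta(z_i))_i\in[0,B]^n$, and $\bar\beta$ for its average. If $\bar\beta>1$, lower its entries toward $0$ until the average is one. If $\bar\beta<1$, raise them toward $B\ge1$ until the average is one. The resulting vector $w$ is feasible in (2) and satisfies $\frac1n\sum_i|w_i-\beta(z_i)|=|\bar\beta-1|$. Therefore

$$\|\Delta(\hat\beta)\|\le\|\Delta(w)\|\le\|\Delta(\beta)\|+\rho|\bar\beta-1|=:V. \tag{8}$$

**Step 3: concentration.** Let $\eta>0$. Given all the covariates, the weights $\hat\beta_i$ are fixed and the labels are independent. Apply Lemma 1 with $v_i=\hat\beta_i\Psi(z_i,y_i)/n$ and $c_i=a_i=\rho B/n$. Since $e^x\le2\cosh x$,

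$$\mathbb E\big[e^{\eta\|N\|}\mid\text{covariates}\big]\le2\exp\Big(\frac{\eta^2\rho^2B^2}{2n}\Big).$$

Next apply Lemma 1, for both $\eta$ and $-\eta$, to the $n+m$ independent pairs

$$\Big(\frac{\beta(z_i)\Phi(z_i)}n,\ \frac{\rho\beta(z_i)}n\Big),\qquad\Big(-\frac{\Phi(z'_j)}m,\ \frac\rho m\Big),$$

with constants $\rho b/n$ and $\rho/m$ respectively. We have $\mathbb E^{tr}[\beta\Phi]=\mathbb E^{te}\Phi$ and $\mathbb E^{tr}\beta=1$, so $S=\Delta(\beta)$ and $M=\rho(\bar\beta-1)$. Thus $V=\|S\|+|M|$, and

$$\mathbb Ee^{\eta V}\le2\,\mathbb E\big[(e^{\eta M}+e^{-\eta M})\cosh(\eta\|S\|)\big]\le4\exp\Big(\frac{\eta^2\rho^2}2\Big(\frac{b^2}n+\frac1m\Big)\Big).$$

Since $V$ depends only on the covariates, the two bounds multiply:

$$\mathbb Ee^{\eta(\|N\|+V)}\le8e^{\eta^2\nu/2},\qquad \nu=\rho^2\Big(\frac{B^2+b^2}n+\frac1m\Big).$$

Markov's inequality with $\eta=x/\nu$ gives $\Pr(\|N\|+V>x)\le8e^{-x^2/(2\nu)}$. Taking $x=\sqrt{2\nu\log(8/\delta)}$ and using (7) and (8) proves (4).

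**Step 4: the risk bound.** On the event (4), the definitions of $h_W^*$ and $\hat h$ give

$$R^{te}(h_W^*)\le R^{te}(\hat h)\le\hat R(\hat h)+\varepsilon\le\hat R(h_W^*)+\lambda\|h_W^*\|^2+\varepsilon\le R^{te}(h_W^*)+\lambda\|h_W^*\|^2+2\varepsilon.$$

The triangle inequality yields the first part of (5).

Under **A3**, $\beta$ is the product of the $\beta^{(r)}$. Hence, almost surely,

$$\sum_i\beta(z_i)^2\le\prod_r\sum_i\beta^{(r)}(z_{ir})^2\le Q^d.$$

The left side has essential supremum $nb^2$, so $b/\sqrt n\le Q^{d/2}/n$. Also $b\le B\le T^d$ gives $b/\sqrt n\le s$, and $\sqrt{2\log(8/\delta)}\le1+t$. Consequently

$$2\varepsilon\le2CU^d(1+t)\sqrt{s^2+b^2/n}\le CU^d(1+t)\Big(2s+\frac b{\sqrt n}\Big)\le2E_3+E_2.\qquad\blacksquare$$

### A.4 Proof of Corollary 1

(i) The smallest eigenvalue of a Gram matrix is at most its first diagonal entry. By **A1**, $\tilde\lambda^d\le k(z_1,z_1)\le\kappa$, so $E_4\ge\sigma^2\kappa^2(1+t)s/\lambda$. The two conditions on $\lambda$ give $E_3\le E_4/2$ and $\lambda\|h_W^*\|^2\le E_4/2$ respectively. Now apply (5).

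(ii) Taking expectations in **A3** gives $Q\ge n\,\mathbb E^{tr}[(\beta^{(1)})^2]\ge n$. For $d\ge2$ it follows that $E_2\ge2CU^d$. By **A2**, $|R^{te}(h)|\le CU^d$ on $\mathcal G$. Hence $|R^{te}(\hat h)-R^{te}(h_W^*)|\le E_2$, which implies (1). $\blacksquare$

### A.5 Proof of Proposition 1

As in Section 2, let $X$ be uniform on $[-1,1]$ in both domains and let $Y\equiv1$. Take $d=W=T=B=1$, $Q=n$ and $\xi=0$, so that all weights equal one. For a measurable $g:[-1,1]\to\{\pm1\}$ and numbers $\gamma,\tau,\mu>0$, set

$$k(x,x')=\gamma\big(g(x)g(x')+\tau e^{-(x-x')^2}\big),\qquad l(u,y)=uy,\qquad\mathcal G=\{-g,0,g\}.$$

Use the same class for $h^*$, so that $E_1=0$.

We have $0<\|g\|^2\le1/\gamma$. The hypotheses hold with $\Psi=\Phi$, $\Lambda_h=\Theta_h=h$, $C=\gamma^{-1/2}$, $U^2=\kappa=\gamma(1+\tau)$ and $\sigma=1$. In particular, $CU=\sqrt{1+\tau}$.

Choose $\lambda=\mu/\|g\|^2\ge\mu\gamma$. Let $\bar g$ and $\bar g'$ be the source and target sample means of $g$. Then $R^{te}(\theta g)=\theta\bar g'$, and the learner minimizes $\theta\bar g+\mu\theta^2$ over $\theta\in\{-1,0,1\}$.

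The smallest eigenvalue $\lambda_0$ of the Gaussian Gram matrix is almost surely positive, and $\tilde\lambda\ge\gamma\tau\lambda_0$. So $E_4=O(\gamma)$ almost surely as $\gamma\to0$. No other term of the assumed inequality depends on $\gamma$. Letting $\gamma\to0$ shows that, with probability at least $1-\delta$,

$$R^{te}(\hat h)-R^{te}(h_W^*)\le c_2E_2+c_3E_3+a\mu. \tag{9}$$

*The coefficient $a$.* Take $g\equiv1$ and $\mu>1$. The learner returns $0$, whose excess risk is $1$. Letting $n,m\to\infty$ in (9) gives $1\le a\mu$. Letting $\mu\downarrow1$ gives $a\ge1$.

*The coefficient $c_3$.* Suppose $c_3<2$, and choose $\tau>0$ and $\alpha<1$ with $c_3\sqrt{1+\tau}<2\alpha$. Take $g=\operatorname{sign}$ with $g(0)=1$, and let $m$ be odd, $n=m^2$ and $\mu=1/(2n)$.

Since $|\bar g|\ge1/n>\mu$, the learner chooses $\theta=-\operatorname{sign}\bar g$. With probability $1/2$, independently of $|\bar g'|$, the two sample means have opposite signs. The excess risk is then $2|\bar g'|$.

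For fixed $\delta$, the right side of (9) is $c_3\sqrt{1+\tau}\,(1+t)/\sqrt m+O(1/m)$. This is less than $2\alpha(1+t)/\sqrt m$ for large $m$. By the central limit theorem, (9) therefore requires

$$\Pr\big(G>\alpha(1+t)\big)\le\delta=6e^{-t^2/2},$$

where $G$ is standard normal. As $t\to\infty$, the logarithm of the left side is asymptotic to $-\alpha^2t^2/2$. Since $\alpha<1$, this is a contradiction for small $\delta$. $\blacksquare$
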